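# A Dimension-Dependent Convergence Threshold for the Two-Step Inertial CQ Method with an Affine Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the values of the step parameter $\sigma\in(0,4)$ for which the self-adaptive two-step inertial CQ method converges on consistent split feasibility problems in $\mathbb R^k$. We first enlarge the parameter region of Adamu, Ogwo, Okeke and Zinsou. We then consider an explicit region of inertial parameters, containing all $(\theta,\delta)\neq(0,0)$ with $\theta\ge0$, $\delta\ge-\theta^2/5$ and $\theta+|\delta|<1$. There the method converges on all problems in all dimensions if and only if $\sigma\le\sigma_*$, for an explicit number $\sigma_*$. Our main result is that, in this region and for an affine constraint set, the method converges beyond $\sigma_*$ in every fixed dimension. The threshold in $\mathbb R^k$ then lies between $\sigma_*+c(k\log 2k)^{-2/3}$ and $\sigma_*+Kk^{-2/3}$, where $c,K>0$ depend only on $(\theta,\delta)$. An application to multiple set split feasibility problems is given.

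**MSC:** 47J25, 65K10, 90C25

**Keywords:** Split feasibility problems; two-step inertia; CQ methods; Polyak step size; self-contracted sequences

## 1. Introduction

Let $\mathcal C\subseteq\mathbb R^k$ and $\mathcal Q\subseteq\mathbb R^m$ be nonempty closed convex sets, and let $A:\mathbb R^k\to\mathbb R^m$ be linear. The split feasibility problem (SFP) of Censor and Elfving [5] asks for

$$\hat x\in\mathcal C\quad\text{with}\quad A\hat x\in\mathcal Q. \tag{1.1}$$

Its solution set is written $\Omega$. Byrne's CQ algorithm [4] is the projected gradient method for $F(x)=\frac12\|(I-P_{\mathcal Q})Ax\|^2$. López et al. [15] equipped it with a Polyak-type step size that does not require $\|A\|$, and Dang et al. [9] studied inertial versions. Two-step inertia appears, for instance, in [12, 18]. Adamu et al. [1] combined these ingredients in the following method.

**Algorithm 1.** Two-step inertial CQ method [1]

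**Initialization:** Choose $x_{-2},x_{-1},x_0\in\mathbb R^k$.

**Step 1:** Put $w_t=x_t+\theta(x_t-x_{t-1})+\delta(x_{t-1}-x_{t-2})$.

**Step 2:** Put $x_{t+1}=P_{\mathcal C}(w_t-\eta_t\nabla F(w_t))$, where $\eta_t=\sigma F(w_t)/\|\nabla F(w_t)\|^2$, and $\eta_t=0$ if $\nabla F(w_t)=0$.

Their main result [1, Theorem 4.2] states that $\{x_t\}$ converges to a point of $\Omega\ne\emptyset$ when

$$0<\sigma<2,\qquad \theta\ge0,\qquad \frac{(8-\sigma)\theta-(4-\sigma)}{8-\sigma+8\theta}<\delta\le0. \tag{1.2}$$

For $\delta=0$ and $\mathcal C=\mathbb R^k$, the analysis of inertial Krasnoselskii–Mann iterations by Maulén et al. [17] gives convergence when

$$\sigma<\frac{4(1-\theta)^2}{1-\theta+2\theta^2}. \tag{1.3}$$

At $\sigma=2$ this is the bound $\theta<1/3$ of Alvarez and Attouch [2].

**Remark 1.1.** These analyses compare the iterates only with solutions, and their conditions do not involve $k$. That information cannot give convergence beyond the threshold in (1.3), even in the plane (Remark 4.8). To go further, we also compare the iterates with one another.

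Our contributions are listed below. The last three require $(\theta,\delta)$ to satisfy Assumption 3.1(a) and (b).

- We prove convergence, with a best-iterate $o(1/t)$ rate, on a region strictly larger than (1.2) (Theorem 4.3).
- For $\sigma\in(0,4)$, we show that convergence holds on all consistent problems in all dimensions exactly when
$$\sigma\le\sigma_*:=\frac{4(1-\theta-\delta)^2}{2(1-\theta-\delta)^2-1+3\theta+5\delta}.$$
For $\delta=0$ this number is the bound (1.3).
- For affine $\mathcal C$, including $\mathcal C=\mathbb R^k$, we prove convergence up to $\sigma_*+c(k\log2k)^{-2/3}$, with no further condition on $A$ or $\mathcal Q$ (Theorem 4.4). This is our main result.
- We construct periodic orbits with $\mathcal C=\mathbb R^k$ whenever $\sigma_*+Kk^{-2/3}\le\sigma<4$ (Theorem 4.6). Hence the exponent $2/3$ is sharp.

Several tools come from earlier work. The energy estimate follows the frequency-domain approach to first-order methods; see Lessard et al. [14]. Our geometric lemma starts from the width argument of Manselli and Pucci [16] for self-contracted curves (see also [8]) and adds a decoding argument in the spirit of superimposed codes [13]. Conroy et al. [7] recently obtained a related linear bound on the number of terms of self-approaching sequences, using Gram matrices. Cycles are used to disprove convergence of momentum methods in [10, 14], and paths that keep turning into new coordinates occur in Hundal's example [11]. Dimension effects for the last iterate of the subgradient method are studied in [3]. We know of no earlier dimension-dependent convergence threshold for inertial CQ methods.

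Section 2 contains the auxiliary lemmas and Section 3 the parameter conditions. Section 4 proves the main results. Section 5 gives an application and sample parameter values, and Section 6 concludes.

## 2. Preliminaries

The letters $c,K>0$ and $\nu\in(0,1)$ denote constants that may change from line to line. They are absolute in this section and depend only on $(\theta,\delta)$ afterwards. The same convention applies to $O(\cdot)$.

**Definition 2.1.** A *form* in vectors $u_0,\dots,u_n$ is an expression $\sum c_{ij}\langle u_i,u_j\rangle$ with a real symmetric matrix $(c_{ij})$. Its *symbol* is $\sum c_{ij}\zeta^{i-j}$, for $|\zeta|=1$.

**Lemma 2.2.** *Two forms in $u_0,u_1,u_2$ with the same symbol differ by $B(u_0,u_1)-B(u_1,u_2)$, where the form $B$ depends linearly on their difference. If this symbol is nonnegative, it is also the symbol of a nonnegative form in $u_0,u_1,u_2$.*

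*Proof.* Every diagonal of the difference matrix $\Delta$ sums to zero, so we may take $B_{00}=\Delta_{00}$, $B_{01}=\Delta_{01}$ and $B_{11}=-\Delta_{22}$. By the Fejér–Riesz theorem, a nonnegative symbol equals $|r_0+r_1\zeta+r_2\zeta^2|^2$ with real $r_i$. This is the symbol of $\|\sum r_iu_i\|^2$. ∎

The next lemma is where the dimension enters the convergence proof. The case $y_j=z_j$, $G_j=0$ is that of self-contracted sequences.

**Lemma 2.3.** *Let $z_0,\dots,z_N\in\mathbb R^k$ be distinct. Suppose that $y_j\in\mathbb R^k$ and $G_j\in\mathbb R$ satisfy*

$$\|z_j-y_l\|^2-\|z_i-y_l\|^2\le G_j-G_i\le\tfrac14\|z_j-z_i\|^2\qquad(i<j\le l), \tag{2.1}$$

$$\|y_j-z_j\|\le\tfrac18\|z_j-z_i\|\qquad(i\ne j). \tag{2.2}$$

*Then*
$$\sum_{j<N}\|z_{j+1}-z_j\|^2\le Kk\log(2k)\max_{i,j}\|z_i-z_j\|^2.$$

*Proof.* Assume $N\ge1$, $z_0=0$ and $\max\|z_i-z_j\|=1$. Then $\|y_j\|\le9/8$. Put $r_j=\|z_{j+1}-z_j\|$.

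*Step 1: a rough length bound.* Fix $i<N$. For $j>i$ put
$$a_j=\frac{z_j-z_i}{\|z_j-z_i\|},\qquad b_j=\frac{y_j-z_i}{\|z_j-z_i\|}.$$
Then $\|a_j-b_j\|\le1/8$, and (2.1) gives
$$\langle a_j,y_l-z_i\rangle\ge\tfrac38\|z_j-z_i\|\qquad(i<j\le l). \tag{2.3}$$

Let $\omega=4^{-k-1}/(k+1)!$ and $j_1=i+1$. As long as possible, let $j_{m+1}$ be the least $l>j_m$ such that $\langle a_{j_n},b_l\rangle<\omega$ for all $n\le m$.

At most $k$ indices are selected. Otherwise the matrix $(\langle a_{j_n},b_{j_m}\rangle)_{n,m\le k+1}$ would have diagonal entries at least $7/8$, entries above the diagonal in $[0,\omega)$, and all entries of modulus at most $9/8$. Its determinant would be at least $(7/8)^{k+1}-(k+1)!\,\omega(9/8)^k>0$, although its rank is at most $k$.

Put $u=\sum_n(\omega/4)^na_{j_n}$ and $\omega'=(\omega/4)^{k+1}$. Given $l>i$, take the last $m$ with $j_m\le l$. The first $m$ terms of $\langle u,b_l\rangle$ are nonnegative, and one is at least $\omega(\omega/4)^m$. The others sum to at least $-2(\omega/4)^{m+1}$. Hence $\langle u,b_l\rangle\ge\omega'$. The vector $u'=u+a_{i+1}$ has norm at most $2$, so (2.2) and (2.3) give
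$$\langle u',y_l-y_i\rangle\ge\omega'\|z_l-z_i\|+r_i/8\qquad(l>i).$$

Fix an $\omega'/2$-net $\mathcal N$ of the ball of radius $2$, with $|\mathcal N|\le(1+8/\omega')^k$. Since $\|y_l-y_i\|\le\frac54\|z_l-z_i\|$, some $d\in\mathcal N$ satisfies $\langle d,y_l-y_i\rangle\ge r_i/8$ for all $l>i$. Thus $\sum_{d\in\mathcal N}\min_{l\ge i}\langle d,y_l\rangle$ increases by at least $r_i/8$ from $i$ to $i+1$. Consequently,
$$\sum_i r_i\le20|\mathcal N|\le e^{Kk^4}. \tag{2.4}$$

*Step 2: an entropy bound.* For $0<r_-<r_+\le1$, let $J=\{j:r_-<r_j\le r_+\}$ and $V=\sum_{j\in J}r_j^2$. The affine functions
$$\ell_j(y)=\|z_j-y\|^2-\|z_{j+1}-y\|^2+G_{j+1}-G_j$$
have gradients of norm $2r_j$. By (2.1) and (2.2),
$$\ell_j(y_j)\le-r_j^2/2,\qquad \ell_j(y_l)\ge0\ \ (l>j),\qquad \sum_{j<l}\ell_j(y_l)\le2.$$

All indices in the rest of this step lie in $J$. Let $\xi_j$ be independent Bernoulli variables with means $p_j=r_j^2/16$, and let $n=\sum\xi_j$. Round $\sum\xi_jy_j$ to a point $Y$ of an $r_-/16$-net of the ball of radius $2n$, with at most $(1+64n/r_-)^k$ points. The entropy of $n$ is at most $1+\log(1+\mathbb En)$. By Jensen's inequality, the entropy of $Z=(n,Y)$ is therefore at most $1+(k+1)\log(1+4V/r_-)$.

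From $Z$ and $(\xi_l)_{l<j}$ one can compute $\sum_{l\ge j}\xi_l\ell_j(y_l)$ with error at most $r_j^2/8$. Let $\mathcal E_j$ be the event that the computed value is below $-r_j^2/8$. This event forces $\xi_j=1$. It occurs whenever $\xi_j=1$ and $\sum_{l>j}\xi_l\ell_j(y_l)<r_j^2/4$. Markov's inequality gives
$$\sum_j\mathbb P(\mathcal E_j)\ge\sum_j\Big(p_j-\frac14\sum_{l>j}p_l\ell_j(y_l)\Big)\ge\frac V{32}.$$

The conditional mutual information $I(\xi_j;Z\mid(\xi_l)_{l<j})$ is the expected relative entropy of the conditional law of $\xi_j$ with respect to its original law. That relative entropy is nonnegative and equals $\log(1/p_j)$ on $\mathcal E_j$. By the chain rule, these informations sum to at most the entropy of $Z$. Hence
$$V\log(16/r_+^2)\le32\big[1+(k+1)\log(1+4V/r_-)\big]. \tag{2.5}$$

*Step 3: summation over scales.* Take $r_+=(2k)^{1-2^m}$ and $r_-=(2k)^{1-2^{m+1}}$. Then $1+4V/r_-\le2(1+V/k)(2k)^{2^{m+1}}$. So (2.5) gives $V\le Kk\log 2k$ for $m=0$, and $V\le Kk$ for $m\ge1$. After $O(\log2k)$ values of $m$, each remaining $r_j$ is below the reciprocal of the bound in (2.4). The squares of these remaining terms sum to at most $1$. ∎

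**Lemma 2.4.** *For every $N\ge1$ there is a unit-speed $C^2$ curve $\gamma$ on $[0,N]$, lying in the unit sphere of a space of dimension at most $KN$, with the following properties. Its coordinates are positive, $|\gamma_j'|+|\gamma_j''|\le K\gamma_j$, and $H(a,a')=\langle\gamma(a),\gamma(a')\rangle$ satisfies*
$$\min\{\partial_1\log H(a,a'),\,-\partial_2\log H(a,a')\}\ge c\min\{1,a'-a\}\qquad(a\le a'). \tag{2.6}$$

*Proof.* For $a\in[0,n]$, normalize the vector $(\operatorname{sech}(j-a))_{j=0}^n$. The first two logarithmic derivatives of its coordinates are uniformly bounded.

The derivative $\partial_1\partial_2\log H$ is the covariance of $\tanh(j-a)$ and $\tanh(j-a')$ under weights proportional to $\operatorname{sech}(j-a)\operatorname{sech}(j-a')$. Both functions increase with $j$, so this covariance is a sum of nonnegative terms over pairs of indices. For $|a-a'|\le1$, two adjacent indices nearest to $a$ contribute at least $c$.

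On the diagonal, the first derivatives of $\log H$ vanish and the mixed derivative equals $\|\gamma'\|^2$. Hence (2.6) holds and the speed lies in $[c,1]$. Take $n$ of order $N$ and reparametrize by arc length. ∎

## 3. Proposed parameter conditions

Put
$$\alpha=1-\theta-\delta,\qquad \lambda=\frac\sigma2,\qquad \rho=\frac4\sigma-1,\qquad \rho_*=\frac{(\theta+\delta)^2+\theta+3\delta}{\alpha^2}.$$
When $\rho_*>0$ we have $\sigma_*=4/(1+\rho_*)\in(0,4)$. For $|\zeta|=1$, let $u=|1-\zeta|^2\in[0,4]$ and $P=1-\theta\zeta-\delta\zeta^2$. For $\rho,\kappa\ge0$ define
$$q_{\rho,\kappa}=h+(\rho-1)|P|^2-\frac{\rho^2}{1+\rho}|P-\kappa|^2,\qquad h=1-3\theta-5\delta+(\theta+5\delta)u-\delta u^2.$$
We have
$$|P|^2=\alpha^2+(\theta+4\delta-\theta\delta)u-\delta u^2,\qquad |P-\alpha|^2=(\theta+2\delta)^2u-\delta(\theta+\delta)u^2.$$
Therefore $q_{\rho,\alpha}=q_0+q_1u+q_2u^2$, where
$$\begin{aligned}
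q_0&=\alpha^2(\rho-\rho_*),\\
q_1&=\delta(1+\theta)+\rho\alpha(\theta+4\delta)+\tfrac{\rho}{1+\rho}(\theta+2\delta)^2,\\
q_2&=-\rho\delta\big(1-\tfrac{\rho}{1+\rho}(\theta+\delta)\big).
\end{aligned}$$

**Assumption 3.1.** *Condition (a) is in force throughout. Condition (b) is used only where cited.*

(a) *$\Omega\ne\emptyset$, $\sigma\in(0,4)$, $\theta\ge0$ and $\theta+|\delta|<1$.*

(b) *$\rho_*>0$, and $q_1>0$ at $\rho=\rho_*$.*

**Remark 3.2.** Condition (b) clearly holds if $\delta\ge0$ and $(\theta,\delta)\ne(0,0)$. It also holds if $-\theta^2/5\le\delta<0$. Indeed, then $\rho_*\alpha^2\ge4\theta/5$ and $\theta+4\delta\ge\theta\alpha$, so $q_1\ge4\theta^2/5-2|\delta|>0$.

Under (b), we also have $q_1+4q_2>0$ at $\rho=\rho_*$. For $\delta\le0$ this follows from $q_2\ge0$. For $\delta>0$ it follows from
$$q_1+4q_2=\delta(1+\theta)+\rho\alpha\theta+\frac{\rho\theta^2}{1+\rho}.$$

**Lemma 3.3.** *Let $\delta\le0$, $d=\theta+|\delta|$ and $\bar\sigma=4(1-d)^2/(1-d+2d^2)$. Then $q_{\rho,1-d}\ge0$ for $\rho=4/\bar\sigma-1$. Moreover, (1.2) implies $d<1/2$ and $\sigma<\bar\sigma$.*

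*Proof.* Put $\kappa=1-d$ and $X=\operatorname{Re}P-\kappa=\frac12\theta u+\frac12|\delta|(2-u)^2\ge0$. Then $h=1-3d+2X+|\delta|(4-u)$. Also $|P-1|\le d$ gives $|P-\kappa|^2\le2dX$. Hence
$$\begin{aligned}
q_{\rho,\kappa}&=h+(\rho-1)(\kappa^2+2\kappa X)-\frac{|P-\kappa|^2}{1+\rho}\\
&\ge\rho\kappa^2-d-d^2+2X\Big(d+\rho\kappa-\frac d{1+\rho}\Big)\ge0,
\end{aligned}$$
because $\rho\kappa^2=d+d^2$.

Condition (1.2) gives $(8-\sigma)d<4-\sigma$. So $d<1/2$ and $\sigma<\min\{2,4(1-2d)/(1-d)\}$. If $d\le1/3$, then $\bar\sigma\ge2$. If $d\ge1/3$, use $(1-d)^3-(1-2d)(1-d+2d^2)=d^2(3d-1)\ge0$. ∎

**Remark 3.4.** Inequality (4.2) of [1], namely $\|x_{t+1}-w_t\|\le\eta_t\|\nabla F(w_t)\|$, can fail when $w_t\notin\mathcal C$. We do not use it. Lemma 3.3 and Theorem 4.3 thus also give an independent proof of convergence under (1.2).

## 4. Convergence Analysis

After discarding three steps, we may assume that $x_{-2},x_{-1},x_0\in\mathcal C$. Let $f(x)=\operatorname{dist}(Ax,\mathcal Q)$ and $f_t=f(w_t)$, and define $g_t$ by $\lambda g_t=\eta_t\nabla F(w_t)$.

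We have $g_t=0$ exactly when $f_t=0$. Otherwise $\nabla f(w_t)=f_tg_t/\|g_t\|^2$, and convexity of $f$ gives, for every $y$,
$$\langle g_t,w_t-y\rangle-\|g_t\|^2\ge-\frac{f(y)}{f_t}\|g_t\|^2. \tag{4.1}$$
Terms containing $f(y)/f_t$ are omitted when $f_t=0$. In both cases $f_t\le\|A\|\|g_t\|$. Put
$$v_t=x_t-x_{t-1},\qquad a_t=v_t-v_{t-1},\qquad z_t=x_t+\frac{(\theta+\delta)v_t+\delta v_{t-1}}\alpha,$$
$$e_t=x_{t+1}-w_t=v_{t+1}-\theta v_t-\delta v_{t-1},\qquad n_t=-e_t-\lambda g_t.$$
Then $z_{t+1}-z_t=e_t/\alpha$, and $\langle n_t,x_{t+1}-y\rangle\ge0$ for all $y\in\mathcal C$.

**Lemma 4.1.** *Let $0<\sigma\le4$, $\kappa\ge0$, and let $\mathcal S_t$ be a form in $v_{t+1},v_t,v_{t-1}$ with symbol $q_{\rho,\kappa}$. There is a form $B_t=B(v_t,v_{t-1})$ such that $E_t(y)=\|z_t-y\|^2+B_t$ satisfies, for $y\in\mathcal C$,*
$$\begin{aligned}
\alpha\big(E_{t+1}(y)-E_t(y)\big)\le{}&-\sigma\big(\langle g_t,w_t-y\rangle-\|g_t\|^2\big)-\mathcal S_t\\
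&-(1+\rho)\Big\|n_t+\frac\rho{1+\rho}(e_t-\kappa v_{t+1})\Big\|^2.
\end{aligned} \tag{4.2}$$
*This holds for $x_{t+1}=P_{\mathcal C}(w_t-\lambda g_t)$ with arbitrary vectors $g_t$. If $\mathcal S$ is nonnegative, so is $B$.*

*Proof.* Put $\mathcal H_t=\alpha^{-1}\big(\|e_t\|^2-2\langle e_t,(\theta+\delta)v_{t+1}+\delta v_t\rangle\big)$. Expanding squares gives
$$\alpha\big(\|z_{t+1}-y\|^2-\|z_t-y\|^2\big)=2\langle e_t,x_{t+1}-y\rangle-\mathcal H_t.$$
Since $\lambda g_t=-e_t-n_t$,
$$\begin{aligned}
2\langle e_t,x_{t+1}-y\rangle={}&-\sigma\big(\langle g_t,w_t-y\rangle-\|g_t\|^2\big)-2\langle n_t,x_{t+1}-y\rangle\\
&-(\rho-1)\|e_t\|^2-2\rho\langle n_t,e_t\rangle-(1+\rho)\|n_t\|^2.
\end{aligned}$$
Use $\langle n_t,x_{t+1}-y\rangle\ge0$ and $\langle n_t,v_{t+1}\rangle\ge0$, and complete the square in $n_t$. This gives (4.2) with $B=0$ and with $\mathcal S_t$ replaced by
$$\mathcal D_t=\mathcal H_t+(\rho-1)\|e_t\|^2-\frac{\rho^2}{1+\rho}\|e_t-\kappa v_{t+1}\|^2.$$

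The symbols of $\langle e_t,v_{t+1}\rangle$ and $\langle e_t,v_t\rangle$ are $\alpha+\frac12(\theta+4\delta)u-\frac12\delta u^2$ and $\alpha-\frac12(1-\delta)u$. So $\mathcal H$ has symbol $h$, and $\mathcal D$ has symbol $q_{\rho,\kappa}$. Lemma 2.2 gives $\mathcal D_t=\mathcal S_t+\alpha(B_{t+1}-B_t)$, which proves (4.2).

Finally, extend any pair $v_0,v_{-1}$ by $v_{t+1}=\theta v_t+\delta v_{t-1}$. Along this sequence $e_t=0$, $\mathcal D_t\le0$ and $v_t\to0$. Therefore
$$\alpha B_0\ge\sum_{t\ge0}\mathcal S_t, \tag{4.3}$$
which proves the last claim. ∎

**Lemma 4.2.** *Let Assumption 3.1(b) hold, and let $\sigma\ge\sigma_*$ be sufficiently close to $\sigma_*$. One can choose $B$, and a fixed positive multiple $S_t$ of $\|a_{t+1}\|^2+\|a_t\|^2+\|n_t\|^2$, such that*
$$c(\|v_t\|^2+\|v_{t-1}\|^2)\le B_t\le K(\|v_t\|^2+\|v_{t-1}\|^2)$$
*and, for $y\in\mathcal C$,*
$$E_{t+1}(y)\le E_t(y)+K(\sigma-\sigma_*)B_t-2S_t+K\frac{f(y)}{f_t}(B_t+S_t). \tag{4.4}$$

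*Proof.* Take $\kappa=\alpha$ and
$$\mathcal S_t=q_0\|v_t\|^2+\frac{q_1}2\big(\|a_{t+1}\|^2+\|a_t\|^2\big)+q_2\|a_{t+1}-a_t\|^2.$$
By Remark 3.2 and continuity, $\mathcal S_t\ge q_0\|v_t\|^2+c(\|a_{t+1}\|^2+\|a_t\|^2)$.

At $\sigma=\sigma_*$ we have $q_0=0$. The sum in (4.3) then vanishes only if $v_t$ is constant, hence zero. So $B$ is positive definite at $\sigma_*$, and uniformly so nearby.

Next, $e_t-\alpha v_{t+1}=(\theta+\delta)a_{t+1}+\delta a_t$. Hence the last square in (4.2), together with the terms in $a_t$ and $a_{t+1}$, controls $\|n_t\|^2$. The same identity gives $\|g_t\|^2\le K(B_t+S_t)$. Now (4.4) follows from (4.1) and (4.2). ∎

Put $R_0^2=\operatorname{dist}(x_0,\Omega)^2+\|v_0\|^2+\|v_{-1}\|^2$. Our rates take the form
$$\sum_{t\ge0}\big(\|x_{t+1}-w_t\|^2+\|g_t\|^2\big)\le MR_0^2. \tag{4.5}$$
The least of the first $t$ summands is then at most $MR_0^2/t$, and it is $o(1/t)$. Recall that $F(w_t)\le\frac12\|A\|^2\|g_t\|^2$.

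**Theorem 4.3.** *Let Assumption 3.1(a) hold, with $\mathcal C$ any closed convex set.*

(i) *Suppose that $q_{4/\bar\sigma-1,\kappa}\ge0$ on the unit circle for some $\bar\sigma\in(0,4]$ and $\kappa\ge0$. If $\sigma<\bar\sigma$, then $\{x_t\}$ converges to a point of $\Omega$, and (4.5) holds with $M$ depending only on the parameters.*

(ii) *Under Assumption 3.1(b), part (i) applies with $\bar\sigma=\sigma_*$, and $\{x_t\}$ also converges to a point of $\Omega$ when $\sigma=\sigma_*$.*

*Proof.* For convergence it suffices to show that
$$v_t\to0,\qquad g_t\to0,\qquad \lim_t E_t(p)\ \text{exists for all }p\in\Omega. \tag{4.6}$$
Indeed, $\|x_t-p\|$ then converges for each $p\in\Omega$, and $f(x_t)\to0$. So $\{x_t\}$ has a cluster point in $\Omega$ and converges to it.

(i) Apply Lemma 4.1 with $\bar\sigma$ and $(\sigma/\bar\sigma)g_t$ in place of $\sigma$ and $g_t$, choosing $\mathcal S\ge0$ by Lemma 2.2. For $p\in\Omega$, inequality (4.1) gives
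$$0\le E_{t+1}(p)\le E_t(p)-\frac\sigma\alpha\Big(1-\frac\sigma{\bar\sigma}\Big)\|g_t\|^2.$$
Since $x_t\in\mathcal C$, we also have $\|v_{t+1}\|\le\theta\|v_t\|+|\delta|\|v_{t-1}\|+\lambda\|g_t\|$. As $\theta+|\delta|<1$, these inequalities give (4.5) and (4.6).

(ii) Remark 3.2 gives $q_{\rho_*,\alpha}\ge0$. At $\sigma=\sigma_*$, Lemma 4.2 shows that $E_t(p)$ is nonincreasing, $\{x_t\}$ is bounded, and $a_t,n_t\to0$. For every fixed $j$ we get $x_{t+j}-x_t-jv_t\to0$, so boundedness forces $v_t\to0$. Then $g_t\to0$, and (4.6) holds. ∎

We now pass beyond $\sigma_*$. The energy can grow only along long, nearly straight parts of the trajectory. On these parts $f$ decreases geometrically, and Lemma 2.3 then limits their total contribution.

**Theorem 4.4.** *Let Assumption 3.1(a) and (b) hold. There is $c>0$, depending only on $(\theta,\delta)$, with the following property. If $\mathcal C$ is an affine subspace of $\mathbb R^k$ and*
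$$0<\sigma\le\sigma_*+c(k\log2k)^{-2/3},$$
*then $\{x_t\}$ converges to a point of $\Omega$. For $\sigma\ge\sigma_*$, estimate (4.5) holds with $M=K(k\log2k)^{2/3}$.*

*Proof.* Put $\Lambda=k\log2k$, and let $\varepsilon$ be a sufficiently small constant multiple of $\Lambda^{-2/3}$. By Theorem 4.3, it is enough to treat $\sigma_*\le\sigma\le\sigma_*+c_0\varepsilon$. For a small constant $c_0$, inequality (4.4) gives
$$E_{t+1}(y)\le E_t(y)+\frac\varepsilon2B_t-S_t\qquad\text{if }y\in\mathcal C,\ f(y)\le c_0\varepsilon f_t. \tag{4.7}$$
Since $\mathcal C$ is affine, every $w_t$ belongs to $\mathcal C$. This is the only use of that hypothesis.

For an integer interval $I=[t_-,t_+]$, define
$$\Gamma(I)=\sum_{t_-\le t<t_+}(\varepsilon B_t-S_t),\qquad D(I)=\max_{s,t\in I}\|z_s-z_t\|^2+\max_{t\in I}B_t.$$
Note that $D(I)\le5\max_{t\in I}E_t(y)$ for every $y$. We prove by induction on the length of $I$ that
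$$\Gamma(I)\le D(I)/100. \tag{4.8}$$
This is trivial for a single point. Assume it for all proper subintervals of $I$, and write $\Sigma=\sum_{t_-\le t<t_+}S_t$.

*Step 1: straight steps decrease $f$.* Call $t$ *straight* if $S_t+S_{t+1}<c_1B_t$, where $c_1$ is a small constant. Then $v_t\ne0$, and $a_t,a_{t+1},a_{t+2},n_{t+1}$ have norm $O(\sqrt{c_1}\|v_t\|)$. Up to errors of that size, $\lambda g_{t+1}=-\alpha v_t$ and $w_{t+1}-w_t=v_t$.

In particular $f_{t+1}>0$. Applying (4.1) at time $t+1$ with $y=w_t$ gives $f_t\ge(1+\lambda/(2\alpha))f_{t+1}$. Also $B_{t+1}=(1+O(\sqrt{c_1}))B_t$. Thus, for straight $t$,
$$0<f_{t+1}\le\nu f_t,\qquad \frac{B_t}{f_t}\le\nu\frac{B_{t+1}}{f_{t+1}}. \tag{4.9}$$

*Step 2: blocks.* Take a small constant $c_2$ and put $L=\lfloor\sqrt{c_2/(8\varepsilon)}\rfloor$. This number is large because $\varepsilon$ is small. Call $t\in[t_-,t_+-2L-2]$ *regular* if
$$\sum_{i=t}^{t+2L+1}S_i<c_2B_t/L.$$
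By the Cauchy–Schwarz inequality, $v_i=v_t+O(\sqrt{c_2}\|v_t\|)$ for $t-1\le i\le t+2L+2$. Hence every $i\in[t,t+2L]$ is straight, $B_i$ is comparable to $B_t$, and $\|z_{i+1}-z_i-v_t\|\le\frac12\|v_t\|$.

Select the block $[t,t+2L]$ at the first regular index, then at the first regular index after that block, and so on. The blocks are disjoint and cover all regular indices. For a block with centre $\tau=t+L$, put $y_\tau=w_{\tau+\lceil\sqrt L\rceil}$. Then
$$\|z_{\tau\pm L}-z_\tau\|^2\ge cL^2B_\tau,\qquad \|y_\tau-z_\tau\|^2\le KLB_\tau,\qquad f(y_\tau)\le\nu^{\sqrt L}f_\tau\le c_0\varepsilon f_\tau. \tag{4.10}$$

The nonregular indices up to $t_+-2L-2$ contribute at most $\varepsilon L(2L+2)\Sigma/c_2\le\Sigma/2$ to $\varepsilon\sum B_t$. Therefore
$$\Gamma(I)\le K\varepsilon L\sum_\tau B_\tau-\frac\Sigma2+3\varepsilon LD(I), \tag{4.11}$$
where the sum runs over the centres.

*Step 3: groups of blocks.* The *parent* of a centre $\tau$ is the last $u\in[t_-,\tau)$ with $f_u<f_\tau$. Group together the centres with the same parent. Centres without a parent form one further group.

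Let $\tau_0<\dots<\tau_N$ be a group. Then $f_t\ge f_{\tau_l}$ on $[\tau_0,\tau_l]$. By (4.7) and (4.10),
$$E_t(y_{\tau_l})\le E_s(y_{\tau_l})+\Gamma([s,t])\qquad(\tau_0\le s\le t\le\tau_l). \tag{4.12}$$
For $i<j$ put $D'=D([\tau_i,\tau_j])$. By (4.10), $D'\ge cL^2(B_{\tau_i}+B_{\tau_j})>0$. The induction hypothesis and (4.12) give
$$D'\le5E_{\tau_i}(y_{\tau_j})+\frac{D'}{20}\le10\|z_{\tau_i}-z_{\tau_j}\|^2+\Big(\frac KL+\frac1{20}\Big)D'.$$
Hence $D'\le20\|z_{\tau_i}-z_{\tau_j}\|^2$. With $G_j=\Gamma([\tau_0,\tau_j])-B_{\tau_j}$, it follows that
$$G_j-G_i\le D'/100+B_{\tau_i}\le\tfrac14\|z_{\tau_i}-z_{\tau_j}\|^2.$$
Together with (4.12), this is (2.1) for the points $z_{\tau_j},y_{\tau_j}$. Condition (2.2) holds because $\|y_\tau-z_\tau\|^2\le KD'/L$ for both $\tau=\tau_i$ and $\tau=\tau_j$. Lemma 2.3 yields
$$L^2\sum_{j=0}^NB_{\tau_j}\le K\Lambda\,D([\tau_0-L,\tau_N]). \tag{4.13}$$
For $N=0$, this follows directly from (4.10).

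*Step 4: groups with a parent.* Let $u$ be a parent, let $T$ be the last centre of its group, and put $D_u=D([u,T])$. Since $f_t$ decreases on each block, $u<\tau_0-L$. We claim that
$$\sum_uD_u\le K\Sigma. \tag{4.14}$$

Put $\pi_u=1$ and $\pi_t=f_u/f_t<1$ for $u<t\le T$. Apply (4.4) with $y=w_u$. Using $E_u(w_u)\le KB_u$ and the induction hypothesis, we obtain
$$D_u\le K\sum_{t=u}^{T-1}\pi_t(B_t+S_t)+D_u/20.$$
The index $u$ is not straight, since $f_{u+1}>f_u$. For straight $t$, (4.9) gives $\pi_tB_t\le\nu\pi_{t+1}B_{t+1}$. For all other $t$, we have $B_t\le K(S_t+S_{t+1})$. Thus
$$(1-\nu)\sum_{t=u}^{T-1}\pi_tB_t\le B_T+K\sum_{t=u}^{T-1}\pi_t(S_t+S_{t+1}).$$
Since $B_T\le KD_u/L^2$, we conclude that
$$D_u\le K\sum_{t=u}^{T-1}\pi_t(S_t+S_{t+1}).$$

It remains to bound the total weight that a fixed $t$ receives from all parents. The parent $u=t$, if present, contributes $1$. Let $u_1<\dots<u_n<t$ be the other parents whose last centres satisfy $T_i>t$.

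Since $u_{i+1}\in(u_i,T_i)$, we have $f_{T_i}\le f_{u_{i+1}}<f_{T_{i+1}}$. So $T_i\notin(u_{i+1},T_{i+1}]$, which forces $T_i>T_{i+1}$. The index $T_{i+1}$ is straight, and hence
$$f_{u_i}<f_{T_i}\le f_{T_{i+1}+1}\le\nu f_{T_{i+1}}.$$
Also $f_{u_n}<f_{T_n}\le f_t$. Therefore $\sum_if_{u_i}/f_t\le1/(1-\nu)$, and (4.14) follows.

*Step 5: conclusion.* By (4.13) and (4.14), $L^2\sum_\tau B_\tau\le K\Lambda(D(I)+\Sigma)$. Substitution in (4.11) gives
$$\Gamma(I)\le K\varepsilon^{3/2}\Lambda\big(D(I)+\Sigma\big)-\frac\Sigma2+K\sqrt\varepsilon\,D(I).$$
Our choice of $\varepsilon$ makes this at most $D(I)/100$. This proves (4.8).

For $p\in\Omega$, summing (4.7) and using (4.8) gives
$$E_n(p)+\frac\varepsilon2\sum_{t<n}B_t\le E_0(p)+\Gamma([0,n])\le E_0(p)+\frac1{20}\max_{t\le n}E_t(p).$$
Hence $\sup_tE_t(p)\le2E_0(p)$ and $\sum B_t\le KE_0(p)/\varepsilon$. By (4.7) again, $\sum S_t\le KE_0(p)$ and $E_t(p)$ converges. This proves (4.5) and (4.6). ∎

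To show that the exponent is sharp, we first turn suitable periodic sequences into instances of (1.1).

**Lemma 4.5.** *Let $\{x_t\}\subset\mathbb R^k$ be periodic, and define $w_t$ as in Algorithm 1. Suppose that $g_t:=(w_t-x_{t+1})/\lambda\ne0$, and put*
$$\phi_t(x)=1+\frac{\langle g_t,x-w_t\rangle}{\|g_t\|^2}.$$
*Suppose that there are numbers $l_t>0$ such that, within one period,*
$$\phi_t(0)\le0,\qquad \phi_t(w_s)<l_s/l_t\quad(s\ne t). \tag{4.15}$$
*Then $\{x_t\}$ is an orbit of Algorithm 1 for a consistent problem with $\mathcal C=\mathbb R^k$, $Ax=(x,0)\in\mathbb R^{k+1}$ and a polyhedron $\mathcal Q$.*

*Proof.* Let $\mathcal Q=\{(x,y):y\ge\epsilon l_t\phi_t(x)\text{ for all }t\}$. Then $0\in\Omega$. Put $u_t=l_tg_t/\|g_t\|^2$ and $m_t=\epsilon l_t/(1+\epsilon^2\|u_t\|^2)$. The projection of $Aw_t$ onto the $t$-th half-space is $(w_t-\epsilon m_tu_t,m_t)$.

For small $\epsilon>0$, the finitely many strict inequalities in (4.15) place this point in $\mathcal Q$. It is therefore $P_{\mathcal Q}Aw_t$. Hence $2F(w_t)=\epsilon m_tl_t$ and $\nabla F(w_t)=\epsilon m_tu_t$, which gives $\eta_t\nabla F(w_t)=\lambda g_t$. ∎

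**Theorem 4.6.** *Let $\theta\ge0$, $\theta+|\delta|<1$ and $\rho_*>0$. There is $K$, depending only on $(\theta,\delta)$, with the following property. If $\sigma_*<\sigma<4$ and $k\ge K(\sigma-\sigma_*)^{-3/2}$, then Algorithm 1 has a nonconstant periodic orbit for a consistent problem with $\mathcal C=\mathbb R^k$, an isometry $A$ and a polyhedron $\mathcal Q$.*

*Proof.* We choose large constants $K_1,K_2,K_3$, in this order. Let $L$ be a real number with $K_3\le L\sqrt{\sigma-\sigma_*}\le2K_3$, and put $N=K_2L^3$. Generic constants below do not depend on $K_2$ or $K_3$. We construct an orbit in dimension $O(N)$; higher dimensions follow by adding zero coordinates.

*Step 1: a path whose norm grows and then decays.* Take $\gamma$ on $[0,N+4]$ from Lemma 2.4. Choose a $C^2$ function $\psi:\mathbb R\to[0,N+4]$ with $0\le\psi'\le1$ and $|\psi''|\le K$, such that $\psi'=1$ on $[-1,N+1]$ and $\psi'=0$ outside $[-2,N+2]$. Define
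$$b(\tau)=\min\{1,\max\{e^{-\tau},e^{\tau-N}\}\},\qquad r(\tau)=\int_0^\tau(L^{-3}-b),\qquad X(\tau)=e^{r(\tau)}\gamma(\psi(\tau)).$$
Then $\|X'\|\ge c\|X\|$ and $r(N)\ge K_2-2$. Each coordinate satisfies $|X_j'|+|X_j''|\le KX_j$ almost everywhere.

For real $t$, put $\tau=t/L$ and $\bar x(t)=X(\tau)$. Define $\bar w(t)$, $\bar g(t)$ and $\bar\phi_t$ from $\bar x$ as in Lemma 4.5. Taylor's formula gives, coordinate by coordinate,
$$\bar w_j(t)=X_j(\tau)\big(1+O(1/L)\big),\qquad \bar g_j(t)=-\frac\alpha{\lambda L}\big(X_j'(\tau)+O(X_j(\tau)/L)\big). \tag{4.16}$$
We claim that
$$\langle\bar g(t),\bar w(t)\rangle-\|\bar g(t)\|^2\ge\frac{\alpha\|X(\tau)\|^2}{\lambda L}\,b(\tau)(1-K/L). \tag{4.17}$$

If $b(\tau)=1$, this follows from (4.16). Otherwise $0<\tau<N$. Unit speed and bounded curvature give $H(a,a+d)=1-d^2/2+O(d^4)$. Since $\log b$ is Lipschitz, for $i,j\in\{-2,-1,0,1\}$ we obtain
$$\frac{\langle\bar x(t+i),\bar x(t+j)\rangle}{\|X(\tau)\|^2}=1-\frac{(i+j)b}L-\frac{(i-j)^2}{2L^2}+O\Big(\frac b{L^2}+\frac1{L^4}\Big).$$
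With $\bar e=\bar x(t+1)-\bar w(t)$, it follows that
$$\begin{aligned}
\sigma\big(\langle\bar g,\bar w\rangle-\|\bar g\|^2\big)&=-2\langle\bar e,\bar x(t+1)\rangle-(\rho-1)\|\bar e\|^2\\
&=\|X(\tau)\|^2\Big[\frac{2\alpha b}L-\frac{q_0}{L^2}+O\Big(\frac b{L^2}+\frac1{L^4}\Big)\Big].
\end{aligned} \tag{4.18}$$
Here $-q_0\ge c(\sigma-\sigma_*)\ge cK_3^2/L^2$. This absorbs the last error term and proves (4.17).

For $t\le-3L$, the path is radial: $\bar x(t+1)=\mu\bar x(t)$, where $\mu=e^{(L^{-3}-1)/L}$. There $\bar g(t)=\xi\bar w(t)$ for a constant $\xi=\frac\alpha{\lambda L}(1+O(1/L))$. Put
$$\beta=-\frac{\log\mu}\xi=\frac\lambda\alpha+O(1/L).$$

*Step 2: comparison inequalities.* We show that, for $j=s-t$ with $|j|\ge1/2$,
$$\bar\phi_t(\bar w(s))\le e^{-\beta j}-c\,b(\tau)\min\{|j|,L\}. \tag{4.19}$$

If $|j|\le c_3L$, Taylor's formula gives $\bar\phi_t(\bar w(s))=1-\beta j+O(j^2/L)$. Since $e^{-\beta j}-1+\beta j\ge c|j|$ for $|j|\ge1/2$, a small constant $c_3\le1$ gives (4.19).

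If $j<-c_3L$, then $|r'|\le1$ gives the stronger estimate
$$|\bar\phi_t(x)|\le KLe^{|j|/L}\le\tfrac12e^{-\beta j}\qquad\text{whenever }\|x\|\le2\|\bar w(s)\|. \tag{4.20}$$

If $j>c_3L$, put $\tau'=s/L$ and $\chi=\langle X(\tau),X(\tau')\rangle/\|X(\tau)\|^2$. For every $\tau'>\tau$, either $b(\tau')=1$ or $\psi'=1$ on $[\tau'-1,\tau']$. So (2.6) gives
$$\partial_{\tau'}\log\chi\le L^{-3}-c\min\{1,\tau'-\tau\}.$$
Hence $\chi\le1-c$ in the present case. By (4.16) and positivity of the coordinates,
$$\langle\bar g(t),\bar w(s)\rangle=\frac{\alpha\|X(\tau)\|^2}{\lambda L}\,\chi\Big[b(\tau)-\psi'(\tau)\,\partial_1\log H(\psi(\tau),\psi(\tau'))+O(1/L)\Big].$$
The subtracted term is nonnegative, and it is at least $c$ when $b(\tau)<1$. So the bracket is at most $b(\tau)(1+K/L)$. Subtracting (4.17) and dividing by $\|\bar g(t)\|^2$ gives $\bar\phi_t(\bar w(s))\le-cb(\tau)L$. This proves (4.19).

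*Step 3: reaching the path by a single jump.* Let $U_{-2}=U_{-1}=0$, $U_0=1$ and
$$U_{i+1}=(1-\lambda\xi)\big[(1+\theta)U_i+(\delta-\theta)U_{i-1}-\delta U_{i-2}\big].$$
One characteristic root is $\mu$. As $L\to\infty$, the other two tend to the roots of $\zeta^2-\theta\zeta-\delta$, which lie in the open unit disc. Hence $U_i=m_L\mu^i\pi_i$, where $m_L\to1/\alpha$ and $\pi_i=1+O(\nu^i)$ uniformly for large $L$.

The limiting sequence satisfies $U_i=1+\theta U_{i-1}+\delta U_{i-2}$. It is at least $1$ if $\delta\ge0$. If $\delta<0$, induction places it between $1-|\delta|/(1-\theta)>0$ and $1/(1-\theta)$. Thus $\pi_i>0$ and $|\log\pi_i|\le K\nu^i$ for large $L$.

Moreover, $U_i$ is a polynomial of degree exactly $i$ in $1-\lambda\xi$, and $\xi$ is a nonconstant analytic function of $L$. We choose $L$ outside a countable set, so that $U_0,U_1,\dots$ are distinct.

Put $t_1=-\lceil3L\rceil$ and $t_0=t_1-\lceil K_1L\rceil$. Provisionally set $x_{t_0-2}=x_{t_0-1}=0$, and define
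$$x_t=\pi_{t-t_0}\bar x(t)\quad(t_0\le t\le t_1),\qquad x_t=\bar x(t)\quad(t>t_1).$$
For $t_0\le t<t_1$, let $\hat t=t+\log\pi_{t+1-t_0}/\log\mu$. For large $K_1$,
$$\hat t\le t+KL\nu^{t-t_0}\le t_1-\tfrac12,$$
and $(w_t,g_t)=(\bar w(\hat t),\bar g(\hat t))$. For $t\ge t_1$, let $\hat t=t$. The same identity holds for these indices, apart from errors $O(e^{-cL})$ at $t_1,t_1+1,t_1+2$.

We verify (4.15) with $l_t=e^{-\beta\hat t}$. For distinct $s,t<t_1$, the second inequality is Bernoulli's inequality $1+(y-1)/\xi<y^{1/\xi}$, with $y=\mu^{\hat s-\hat t}\ne1$. All other cases follow from (4.17) and (4.19).

The three exponentially small errors do not affect this conclusion. For $t\le L$, we have $\|g_t\|\ge c/L$, the margin in (4.19) is at least $c$, and all $\|w_s\|$ are at most $Ke^{K_2}$. For $t>L$ and $s\le t_1+2$, estimate (4.20) applies.

*Step 4: closing the orbit.* Keep $x_{t_0},\dots,x_T$ and extend this sequence periodically. This changes $w_t,g_t$ at $t=t_0,t_0+1$ by amounts that tend to zero as $T\to\infty$. The margins just described, and the finitely many strict Bernoulli inequalities, preserve (4.15) for all $t<T$ when $T$ is large. The new last step $g_T=(w_T-x_{t_0})/\lambda$ has norm at most $K$.

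To handle $t=T$, add one coordinate, marked by $\circ$. Let $J$ consist of $\lceil L\rceil$ consecutive integers starting at $\lceil NL\rceil$. Periodically prescribe
$$g_T^\circ=1,\qquad g_t^\circ=-1/\lceil L\rceil\quad(t\in J),\qquad g_t^\circ=0\quad\text{otherwise}.$$
Write $1/P(\zeta)=\sum_{i\ge0}p_i\zeta^i$, so that $|p_i|\le K\nu^i$, and set $v_{t+1}^\circ=-\lambda\sum_ip_ig_{t-i}^\circ$. These increments sum to zero over a period. They therefore define a periodic sequence $x_t^\circ$, up to an additive constant, with $x_{t+1}^\circ=w_t^\circ-\lambda g_t^\circ$.

Choose the constant so that $w_T^\circ=\|g_T\|^2+1$, the norm now being taken in the enlarged space. Then $\phi_T(0)<0$ for large $T$. The formula for $v^\circ$ gives $|w_t^\circ|\le K$ for all $t$, and
$$|w_s^\circ-w_t^\circ|\le\frac KL\min\{|s-t|,L\}\qquad(t\in J).$$

The functions $\phi_t$ with $t\notin J\cup\{T\}$ do not involve the new coordinate. For $t\in J$, the quantity $\|g_t\|^2\phi_t(x)$ changes by $g_t^\circ(g_t^\circ+x^\circ-w_t^\circ)$. This change is $O(1/L)$ at $x=0$, and $O(L^{-2}\min\{|s-t|,L\})$ at $x=w_s$.

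For these indices $b=1$ and $\|X\|\ge ce^{K_2}$. The corresponding margins from (4.17) and (4.19) are thus at least
$$ce^{2K_2}/L\qquad\text{and}\qquad ce^{2K_2}L^{-2}\min\{|s-t|,L\}.$$
Since $\|g_t\|$ has only increased, a large $K_2$ preserves (4.15).

Finally, $\phi_T(w_s)\le1+\|w_s-w_T\|$. The right side is bounded independently of $s$ and $T$, and tends to $1$ as $T\to\infty$ for each fixed $T-s$. Hence $\phi_T(w_s)<e^{\beta(T-\hat s)}$ for all $s<T$ once $T$ is large. Lemma 4.5 applies, and the orbit is nonconstant because $g_t\ne0$. ∎

Let $\sigma_k$ be the supremum of all $\bar\sigma\le4$ such that Algorithm 1 converges to a solution for every $\sigma\in(0,\bar\sigma)$, every consistent problem in $\mathbb R^k$ with affine $\mathcal C$, and all starting points. Theorems 4.3, 4.4 and 4.6 give the following.

**Corollary 4.7.** *Let $(\theta,\delta)$ satisfy Assumption 3.1(a) and (b).*

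(i) *For $\sigma\in(0,4)$, Algorithm 1 converges to a solution of every consistent problem (1.1), in every dimension and from all starting points, if and only if $\sigma\le\sigma_*$.*

(ii) *There are $c,K>0$, depending only on $(\theta,\delta)$, such that for all $k\ge1$,*
$$c(k\log2k)^{-2/3}\le\sigma_k-\sigma_*\le Kk^{-2/3}.$$

**Remark 4.8.** Let $\sigma>\sigma_*$ and $x_t=(\cos(t/L),\sin(t/L))$ with $L$ large. The computation (4.18) with $b=0$ gives $\langle g_t,w_t\rangle>\|g_t\|^2$. Thus a nonconvergent planar sequence can satisfy the usual inequality with respect to the solution $0$. Theorem 4.4 cannot be derived from that inequality alone.

## 5. Applications and Numerical Values

### 5.1. Application to the multiple set split feasibility problem

Let $\mathcal C_1,\dots,\mathcal C_r\subseteq\mathbb R^k$ and $\mathcal Q_1,\dots,\mathcal Q_s\subseteq\mathbb R^m$ be arbitrary closed convex sets. We seek $x\in\bigcap_i\mathcal C_i$ with $Ax\in\bigcap_j\mathcal Q_j$. Following Censor et al. [6], consider the proximity function
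$$\Phi(x)=\frac12\sum_i\operatorname{dist}(x,\mathcal C_i)^2+\frac12\sum_j\operatorname{dist}(Ax,\mathcal Q_j)^2.$$

**Theorem 5.1.** *Suppose that this problem has a solution and that $(\theta,\delta)$ satisfies Assumption 3.1(a) and (b). Let $0<\sigma\le\sigma_*+c(k\log2k)^{-2/3}$, with $c$ from Theorem 4.4. Define $w_t$ as in Algorithm 1 and set*
$$x_{t+1}=w_t-\frac{\sigma\Phi(w_t)}{\|\nabla\Phi(w_t)\|^2}\nabla\Phi(w_t),$$
*with a zero step when the gradient vanishes. Then $\{x_t\}$ converges to a solution, and $\min_{j<t}\Phi(w_j)=o(1/t)$.*

*Proof.* Apply Theorems 4.3 and 4.4 with $\mathcal C=\mathbb R^k$, the operator $x\mapsto(x,\dots,x,Ax,\dots,Ax)$ and the target set $\prod_i\mathcal C_i\times\prod_j\mathcal Q_j$. For these data $F=\Phi$. ∎

The range of $\sigma$ does not depend on $m$, $r$ or $s$. Taking $r=s=1$ shows that every consistent SFP can be solved with some $\sigma>\sigma_*$ in this product form, using one projection onto each set per iteration.

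### 5.2. Numerical illustrations

Table 1 evaluates the formulas at four pairs satisfying Assumption 3.1.

**Table 1.** Upper limits for $\sigma$, rounded

| $\theta$ | $\delta$ | Condition (1.2) | $\sigma_*$ |
|---|---|---|---|
| 0.3 | −0.04 | 1.79 | 2.75 |
| 0.4 | −0.03 | 0.81 | 1.88 |
| 0.8 | −0.1 | not covered | 0.33 |
| 0.2 | 0.1 | not covered | 1.81 |

The experiments in [1] recommend $(\sigma,\theta,\delta)=(1.9,0.3,-0.05)$, which violates (1.2). Theorem 4.3(i) covers this choice with $\bar\sigma=2$ and $\kappa=\alpha$, because then $q_{1,\alpha}=0.35+0.03u+0.04375u^2>0$.

## 6. Conclusion

We enlarged the convergence region of the two-step inertial CQ method. Under Assumption 3.1, we identified its exact dimension-free threshold $\sigma_*$ and showed that, for affine $\mathcal C$, the threshold in $\mathbb R^k$ exceeds $\sigma_*$ by $k^{-2/3}$ up to a logarithmic factor.

We have not removed this factor or computed the constants. For general $\mathcal C$, our results place the threshold in $\mathbb R^k$ in $[\sigma_*,\sigma_*+Kk^{-2/3}]$ but do not decide whether it exceeds $\sigma_*$. When Assumption 3.1(b) fails, we do not claim that the sufficient condition of Theorem 4.3(i) is sharp.

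## References

[1] A. Adamu, G.N. Ogwo, C.C. Okeke, B. Zinsou, A two-step inertial CQ method for split feasibility problems with applications, Bangmod International Journal of Mathematical and Computational Science, 11 (2025) 23–50.

[2] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Analysis, 9 (2001) 3–11.

[3] G. Beretta, T. Cesari, R. Colomboni, A. Paudice, A minimax analysis of the last iterate of the subgradient method in finite dimension, arXiv:2607.15980 (2026).

[4] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Problems, 18 (2002) 441–453.

[5] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numerical Algorithms, 8 (1994) 221–239.

[6] Y. Censor, T. Elfving, N. Kopf, T. Bortfeld, The multiple-sets split feasibility problem and its applications for inverse problems, Inverse Problems, 21 (2005) 2071–2084.

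[7] J. Conroy, M. Daneshvaramoli, C. Musco, C. Musco, J. Spalding-Jamieson, Balanced Voronoi partitions, self-approaching sequences, and applications to efficiently navigable graphs, arXiv:2611.32667 (2026).

[8] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, Journal of Geometric Analysis, 25 (2015) 1211–1239.

[9] Y. Dang, J. Sun, H. Xu, Inertial accelerated algorithms for solving a split feasibility problem, Journal of Industrial and Management Optimization, 13 (2017) 1383–1394.

[10] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291 (2023).

[11] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Analysis, 57 (2004) 35–61.

[12] O.S. Iyiola, Y. Shehu, Convergence results of two-step inertial proximal point algorithm, Applied Numerical Mathematics, 182 (2022) 57–75.

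[13] W.H. Kautz, R.C. Singleton, Nonrandom binary superimposed codes, IEEE Transactions on Information Theory, 10 (1964) 363–377.

[14] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM Journal on Optimization, 26 (2016) 57–95.

[15] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Problems, 28 (2012), Article ID 085004.

[16] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geometriae Dedicata, 38 (1991) 211–227.

[17] J.J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii-Mann iterations, arXiv:2210.03791 (2022).

[18] C.C. Okeke, A. Adamu, K.O. Okorie, Strong convergence theorem involving two-step inertial technique without on-line rule for split feasibility problem, Journal of Nonlinear Modeling and Analysis, 7 (2025) 1307–1331.
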